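# Monotonicity, Hidden Convexity and Polynomial-Time Global Optimization of Ideal Multi-Component Distillation Columns

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost-minimal design of a two-product distillation column with one saturated liquid feed, constant relative volatilities and constant molar overflow. Mertens, Kunde, Kienle and Michaels [8] solved this nonconvex mixed-integer nonlinear problem by spatial branch-and-bound, using that aggregated mole fractions are monotonic along the column. We show that the problem can be solved in polynomial time for an arbitrary number of components. Both products are required to be purer than the feed. The cost is assumed to be efficiently computable, Lipschitz continuous, and non-decreasing in the reflux and vapor flows, as is the cost in [8]. The algorithm meets the purity requirements exactly, and it meets the optimal cost and the bound on the vapor flow up to $\varepsilon$. Its running time is polynomial in the encoding length, the number of trays and $\log(1/\varepsilon)$. Two structural results are behind this. First, aggregated mole fractions are also monotonic in the molar flows. For fixed tray numbers, this reduces the design problem to one monotonic scalar equation. Second, the steady state of a finite column is determined by the unique minimizer of an explicit convex function.

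## 1 Introduction

Choosing the number of trays, the feed position and the flows of a distillation column is a basic task of process design. Even for ideal mixtures, a tray-by-tray model leads to a mixed-integer nonlinear problem (MINLP) with nonconvex equations for every tray and every component. This paper asks whether certified global optimization of this problem is inherently expensive.

Much of the work on global optimization of distillation replaces the tray equations by Underwood's equations [14], which describe infinitely long columns at minimum reflux. This makes it possible to search large spaces of column configurations [9,13], but it does not determine tray numbers. Tray-by-tray models were solved globally by Ballerstein et al. [1] for binary mixtures and by Mertens et al. [8] for multi-component mixtures. The latter authors proved that the total mole fraction of the $q$ most volatile components is monotonic along the column, and derived a bound tightening strategy from this. It accelerates spatial branch-and-bound considerably on instances with up to five components and 25 trays, but it comes without a polynomial bound on the running time.

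We prove that the MINLP of [8] needs no spatial branching. Under the assumptions of Section 2, which hold for all test instances of [8], we obtain the following results.

- At fixed distillate flow, more reflux improves both products, for every split of the components, and more trays never make them worse (Theorem 2 and Corollary 3).
- On every tray, the aggregated mole fractions increase with the reflux flow at fixed vapor flow, and decrease with the vapor flow at fixed reflux flow (Theorem 5).
- For fixed tray numbers, the set of feasible pairs of reflux and vapor flow is empty or has a least element. This element is optimal for all non-decreasing cost functions at once, and it solves a strictly monotonic scalar equation (Theorem 7).
- For positive reflux, the suitably scaled vapor composition on the feed tray is the unique minimizer of a convex function of $n$ variables, where $n$ is the number of components (Theorem 8).
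- A design that satisfies the purity constraints exactly, and is within $\varepsilon$ of the optimal cost and of the vapor flow bound, can be computed in time polynomial in the encoding length, the number of trays and $\log(1/\varepsilon)$ (Theorem 10).

To our knowledge, this is the first polynomial-time algorithm for globally optimal tray-by-tray design in which the number of components is part of the input.

The qualitative theory of binary columns, including uniqueness of the steady state, is classical [4,11]. There, the vapor composition is an increasing function of the liquid composition. With three or more components, the phase equilibrium does not preserve the order of aggregated mole fractions [8, Appendix B], so comparison arguments cannot simply proceed from tray to tray. We use sign arguments for the whole column instead. The first of them also provides the well-posedness of the model, which we need in order to state our results.

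Several of our tools are classical. Solving the component balances for a fixed temperature profile goes back to Thiele and Geddes [12]. The rational functions in Subsection 4.2 and their tray recursion are due to Underwood [14]. The zeros used there correspond to the Riemann invariants of multi-component chromatography [10]. The convex function in Subsection 5.2 is modeled on the dual of a Markov moment problem [6].

Section 2 states the model, and Section 3 rewrites it with one variable per tray. The monotonicity results are proved in Section 4. Section 5 derives the scalar equation and the convex formulation. Section 6 contains the algorithm, and Appendix A its numerical estimates.

## 2 Distillation Column Model

We use the steady-state model of [8]. It has constant relative volatilities, constant molar overflow, one saturated liquid feed, a total condenser and a total reboiler. Table 1 collects the notation.

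| Symbol | Meaning |
|---|---|
| $\alpha_i$ | Relative volatility of component $i=1,\dots,n$ |
| $F,\ D,\ B$ | Feed, distillate and bottom flow, $F=D+B$ |
| $f,\ d,\ b$ | The corresponding vectors of component flows |
| $V,\ L$ | Vapor flow and reflux flow, $L=V-D$ |
| $s,\ r$ | Numbers of trays in the stripping and rectifying section |
| $N$ | Total number of trays, $N=s+r+1$ |
| $x_j,\ y_j$ | Liquid and vapor composition on tray $j$ |
| $X_{q,j},\ Y_{q,j}$ | Aggregated mole fractions $\sum_{i\le q}x_{i,j}$ and $\sum_{i\le q}y_{i,j}$ |
| $\sigma,\ \pi^{\rm dist},\ \pi^{\rm bot}$ | Split and purity requirements |

Table 1: Parameters and variables

All trays are numbered from the bottom, so that tray $s+1$ is the feed tray. Compositions are non-negative and sum to one. The *phase equilibrium equations* are

$$y_{i,j}=\frac{\alpha_ix_{i,j}}{m_j},\qquad m_j:=\sum_{i=1}^n\alpha_ix_{i,j}.\tag{1}$$

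The products have the compositions $x^{\rm bot}=x_1$ and $x^{\rm dist}=y_N$. With $f=Fx^{\rm in}$, the *mass balance equations* are

$$b=Bx_1,\qquad d=Dy_N,\qquad b+d=f,\tag{2}$$

$$(V+B)x_{k+1}-Vy_k=b\quad(1\le k\le s),\qquad Vy_k-Lx_{k+1}=d\quad(s<k<N).\tag{3}$$

The feed tray balance of [8] follows from (2) and (3). We call $(L,V)$ an *operating point* if $L\ge0$ and $0<V-L<F$. A solution of (1)–(3) is a *steady state*.

For a given split $\sigma\in\{1,\dots,n-1\}$, the *purity constraints* are

$$X_\sigma^{\rm dist}\ge\pi^{\rm dist},\qquad X_\sigma^{\rm bot}\le\chi_0:=1-\pi^{\rm bot},\tag{4}$$

where $\pi^{\rm dist},\pi^{\rm bot}\in[0,1]$. The binary variables of [8] select $(s,r)$ from a given subset of $\{1,\dots,u\}^2$. The design problem is

$$\min\ {\rm cost}(s,r,L,V)\quad\text{s.t.}\quad(1)\text{–}(4),\quad V\le V^{\rm up},\tag{5}$$

where $(s,r)$ ranges over this subset and $(L,V)$ over the operating points. We make three assumptions.

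- **(A1)** $n\ge2$, $\alpha_1>\dots>\alpha_n>0$, and all $f_i$ are positive.
- **(A2)** Both products have to be purer than the feed, i.e., $\chi_0<X_\sigma^{\rm in}<\pi^{\rm dist}$.
- **(A3)** For fixed $s$ and $r$, the cost is non-decreasing in $(L,V)$ with respect to the componentwise order.

By (A2), the cases $D=0$ and $B=0$ are infeasible, so nothing is lost by excluding them. The cost function of [7,8] is

$$\lambda_1V+\lambda_2N+(\lambda_3\zeta+\lambda_9\zeta^{0.82})N+\lambda_6\zeta^{0.533}(\lambda_7N+\lambda_8)^{0.5},\qquad\zeta=0.2378\,V+0.0221\,B.$$

Its only negative coefficient is $\lambda_9=-171.4$, and $\lambda_3=2009.7$. We have $\zeta=0.2157\,V+0.0221(L+F)$, and $\lambda_3\zeta+\lambda_9\zeta^{0.82}$ is increasing for $\zeta\ge10^{-6}$. Hence this cost satisfies (A3) for $F\ge10^{-4}$, and in particular for the value $F=1$ used in [8].

## 3 Model Reformulation by Absorption Factors

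In this section and in Theorem 2, we allow $r=0$ and let the flows vary along the column. *Passage* $k$ lies between trays $k$ and $k+1$, and passages $0$ and $N$ lead to the products. The upward flows $\mathbf V=(V_1,\dots,V_N)$ range over the open convex set

$$\mathcal V=\{\mathbf V:\ 0<V_N<F,\quad V_k>0\ (k\le s),\quad V_k>V_N\ (s<k<N)\}.$$

We put $V_0=0$, $D=V_N$ and $B=F-D$. The downward flows are $L_k=V_k+B$ for $k\le s$ and $L_k=V_k-D$ for $k>s$. The equations (3) are replaced by

$$L_kx_{k+1}-V_ky_k=b\quad(0\le k\le s),\qquad V_ky_k-L_kx_{k+1}=d\quad(s<k\le N),\tag{6}$$

where the terms containing $V_0=L_N=0$ are omitted. An operating point with $L>0$ corresponds to $\mathbf V=(V,\dots,V,D)$.

Our new variables are

$$\tau_j=\frac{L_{j-1}m_j}{V_j},\qquad j=1,\dots,N,\tag{7}$$

so that $\tau_j/\alpha_i$ is the absorption factor of component $i$ on tray $j$. For $\tau\in(0,\infty)^N$ and $t>0$, define $w_0=1$ and

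$$w_k(t)=\frac{\tau_1\cdots\tau_k}{t^k},\qquad P_k=\sum_{j=0}^kw_j,\qquad Q_k=\sum_{j=k+1}^Nw_j,\qquad W=P_N,$$

$$G_j=\frac{P_{\min\{j-1,s\}}\,Q_{\max\{j-1,s\}}}{W},\qquad \Xi_j(\tau)=\sum_{i=1}^nf_i\frac{G_j(\alpha_i)}{w_j(\alpha_i)},\qquad j=1,\dots,N.$$

**Lemma 1** *The map $\Xi$ takes values in $\mathcal V$. For $\mathbf V\in\mathcal V$, formula (7) is a bijection between the solutions of (1), (2), (6) and the solutions of $\Xi(\tau)=\mathbf V$. Its inverse is given by*

$$V_jy_{i,j}=f_i\frac{G_j(\alpha_i)}{w_j(\alpha_i)},\qquad L_{j-1}x_{i,j}=f_i\frac{G_j(\alpha_i)}{w_{j-1}(\alpha_i)}.\tag{8}$$

*In particular, $d_i=f_i(P_s/W)(\alpha_i)$ and $b_i=f_i(Q_s/W)(\alpha_i)$.*

*Proof* Fix a component $i$ and let $t=\alpha_i$. The scaled flows $v_k=V_ky_{i,k}/f_i$ and $l_k=L_kx_{i,k+1}/f_i$ of a steady state satisfy $v_0=l_N=0$ and

$$v_k-l_k=\begin{cases}v_N-1,&k\le s,\\ v_N,&k>s,\end{cases}\qquad l_{j-1}=\frac{\tau_j}{t}v_j.\tag{9}$$

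The last equation says $w_{j-1}l_{j-1}=w_jv_j$. Multiplying the first one by $w_k$ and summing gives $w_kl_k=(1-v_N)P_k$ for $k\le s$ and $w_kl_k=v_NQ_k$ for $k\ge s$. The case $k=s$ forces $v_N=P_s/W$. Thus (9) has the unique solution $v_j=G_j/w_j$, $l_{j-1}=G_j/w_{j-1}$.

Conversely, take this solution for an arbitrary $\tau$ and all components. Summing (9) with the weights $f_i$ shows that $\mathbf V=\Xi(\tau)$ lies in $\mathcal V$ and that the total downward flows are the $L_k$. Hence (8) defines compositions satisfying (2) and (6). Since $y_{i,j}/x_{i,j}=\alpha_iL_{j-1}/(\tau_jV_j)$, they also satisfy (1) and (7). $\square$

## 4 Monotonicity with Respect to the Molar Flows

Subsection 4.1 treats an increase of the internal flows at fixed $D$, which moves the two product compositions apart. Subsection 4.2 treats a change of $L$ or $V$ alone, which moves all compositions in the same direction. Only (A1) is needed in this section.

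### 4.1 Fixed Distillate Flow

For $q\in\{1,\dots,n-1\}$, let $S_q=d_1+\dots+d_q$. We show that additional circulation through any single passage increases $S_q$.

**Theorem 2** *For every $\mathbf V\in\mathcal V$, there is exactly one steady state, and it depends smoothly on $\mathbf V$. For $q=1,\dots,n-1$,*

$$\frac{\partial S_q}{\partial V_k}>0,\qquad k=1,\dots,N-1,$$

*and*

$$\frac{\partial S_q}{\partial V_1}\ge\beta:=\frac{\tau_1b_1b_n(\alpha_n^{-1}-\alpha_1^{-1})}{V_1F\,W(\alpha_1)W(\alpha_n)}.\tag{10}$$

*Proof* Fix $\tau\in(0,\infty)^N$. For $h\in\mathbb R^n$, consider the linear system

$$\nabla_\tau\sum_ih_id_i=\mu\nabla\Xi_N+\sum_{k=1}^{N-1}p_k\nabla\Xi_k\tag{11}$$

in the unknowns $p\in\mathbb R^{N-1}$ and $\mu\in\mathbb R$. We put $p_N=0$. We first show that every solution satisfies a fixed point equation with a non-negative matrix.

For each component $i$, evaluate all functions at $t=\alpha_i$ and define

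$$g_k=h_i-\mu+\sum_{j\le k}p_j\frac{P_{j-1}}{w_j}-\sum_{j>k}p_j\frac{Q_{j-1}}{w_j},\qquad\omega_k=\frac{w_k}{W}g_k,\qquad k=0,\dots,N.\tag{12}$$

We have $g_j-g_{j-1}=p_jW/w_j$, and the terms containing $p$ cancel in $\sum_kw_kg_k$. Therefore

$$\omega_j-p_j=\frac{\tau_j}{t}\omega_{j-1},\qquad\sum_{k=0}^N\omega_k=h_i-\mu.$$

Keep $\omega$ fixed, and let $v',l'$ solve (9) for another vector $\tau'$. Then

$$(h_i-\mu)v'_N-\sum_jp_jv'_j-\sum_{k\le s}\omega_k=\sum_{k=0}^N(v'_k-l'_k)\omega_k-\sum_jp_jv'_j=\sum_{j=1}^Nv'_j\,\frac{\tau_j-\tau'_j}{t}\,\omega_{j-1}.$$

The derivative of the right-hand side with respect to $\log\tau'_j$ at $\tau'=\tau$ is $-l_{j-1}\omega_{j-1}=-v_j(\omega_j-p_j)$. System (11) says that the sum of these derivatives with the weights $f_i$ vanishes for each $j$. Introduce the averages

$$\langle g\rangle_j=\frac1{Z_j}\sum_ia_{i,j}\,g(i),\qquad a_{i,j}=f_i\frac{G_j(\alpha_i)}{W(\alpha_i)},\qquad Z_j=\sum_ia_{i,j}.$$

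By Lemma 1, system (11) then implies

$$\langle g_{j-1}\rangle_j=0\quad\text{and}\quad Z_j\langle g_j\rangle_j=\Xi_jp_j,\qquad j=1,\dots,N.\tag{13}$$

Hence $p_k=C_k(g_k)$ for $k=1,\dots,N-1$, where

$$C_k(g):=\frac{Z_k}{\Xi_k}\big(\langle g\rangle_k-\langle g\rangle_{k+1}\big)=\sum_{i<i'}\frac{a_{i,k}a_{i',k+1}-a_{i',k}a_{i,k+1}}{\Xi_kZ_{k+1}}\big(g(i)-g(i')\big).\tag{14}$$

The quotient $G_k/G_{k+1}$ equals $P_{k-1}/P_k$ for $k\le s$ and $Q_{k-1}/Q_k$ for $k>s$. Both are strictly increasing in $t$, so all coefficients in the last sum are positive. Thus $C_k$ vanishes on constants, and it is positive on non-constant functions that are non-decreasing in the volatility. The functions $P_{j-1}/w_j$ and $-Q_{j-1}/w_j$ in (12) are non-decreasing in $t$. We obtain

$$p=Kp+C(h)\tag{15}$$

with an entrywise non-negative matrix $K$ that depends continuously on $\tau$ and $f$ and does not depend on $h$.

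If the spectral radius $\rho(K)$ is less than one, then the Jacobian of $\Xi$ is nonsingular. Indeed, for $h=0$, equation (15) gives $p=0$, and (13) gives $\mu=0$.

From now on, let $h_i=1$ for $i\le q$ and $h_i=0$ otherwise. Suppose that $(p,\mu)$ solves (11) with $p\ge0$. From $\langle g_N\rangle_N=0$ we get $\mu\ge0$. From $\langle g_0\rangle_1=0$ and $Q_{j-1}\ge w_j$ we get $\mu+\sum_jp_j\le1$. Hence

$$\sum_jp_j\le1.\tag{16}$$

We now prove $\rho(K)<1$. Keep $\tau$ fixed and replace $f$ by

$$f^\lambda=(1-\lambda)(F,0,\dots,0)+\lambda f,\qquad0\le\lambda\le1.\tag{17}$$

For $\lambda=0$, formula (14) gives $K=0$. Suppose that $\lambda_0\in(0,1]$ is the first value with $\rho(K)=1$. For $\lambda<\lambda_0$, system (11) is solvable, and $p=\sum_{\nu\ge0}K^\nu C(h)\ge0$. By (16), these vectors have an accumulation point $p\ge0$ as $\lambda\uparrow\lambda_0$. It satisfies (15) at $\lambda_0$, where all entries of $C(h)$ are positive. Thus $p>0$ and $Kp<p$ componentwise. This implies $\rho(K)<1$, a contradiction.

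Consequently, $\Xi:(0,\infty)^N\to\mathcal V$ is a local diffeomorphism. It is proper, by (7) and $\alpha_n\le m_j\le\alpha_1$. It is therefore a covering map from a connected set onto a convex set, and hence a diffeomorphism. The chain rule and (11) give $\partial S_q/\partial V_k=p_k\ge C_k(h)>0$.

For (10), keep only the term $(i,i')=(1,n)$ in $C_1(h)$, and use $a_{i,1}=b_i/W(\alpha_i)$, $a_{i,2}=(1+\tau_1/\alpha_i)a_{i,1}$ and $Z_2\le F$. $\square$

We return to the model of Section 2. If $L=0$, then (3) gives $y_{s+1}=\dots=y_N$, and Theorem 2 applies to the first $s+1$ trays. Thus every operating point has exactly one steady state. It depends continuously on the operating point, also at $L=0$, because compositions range over a compact set and limits of steady states are steady states.

**Corollary 3** *Fix $D$ and $q<n$. Then $X_q^{\rm dist}$ is strictly increasing in $V$ and non-decreasing in $s$ and in $r$. The fraction $X_q^{\rm bot}$ is strictly decreasing in $V$ and non-increasing in $s$ and in $r$.*

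*Proof* We have $DX_q^{\rm dist}=S_q=FX_q^{\rm in}-BX_q^{\rm bot}$, and by continuity it suffices to consider $L>0$. The statement on $V$ follows by increasing $V_1,\dots,V_{N-1}$ together.

In the column with $s+1$ stripping trays, lower $V_1$ from $V$ towards zero. This decreases $S_q$. Every limit of the steady states satisfies $x_2=x_1$, so deleting the lowest tray leaves the steady state with $s$ stripping trays. For $r$, lower the vapor flow below the top tray towards $D$ in the same way. $\square$

### 4.2 Independent Reflux and Vapor Flow

Consider an operating point with $L>0$. Following Underwood [14], we define

$$A(t)=\sum_i\frac{\alpha_if_i}{t-\alpha_i},\qquad H(t)=V-\sum_i\frac{\alpha_ib_i}{t-\alpha_i},\qquad\tilde H(t)=V+\sum_i\frac{\alpha_id_i}{t-\alpha_i},$$

so that $\tilde H-H=A$. For each tray, let

$$R_j(t)=\sum_i\frac{y_{i,j}}{t-\alpha_i},\qquad e_j(t)=tV_jw_j(t)R_j(t).$$

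The next lemma expresses $e_j$ through $A$, $\tau$, $L$ and $V$ alone.

**Lemma 4** *For $t>0$ different from all $\alpha_i$,*

$$e_j=V-P_{j-1}H\quad(j\le s+1),\qquad e_j=Q_{j-1}\tilde H-Lw_N\quad(j\ge s+1),\tag{18}$$

$$WH=V+Lw_N-Q_sA,\qquad W\tilde H=V+Lw_N+P_sA.\tag{19}$$

*Moreover, $e_j=G_j\,(A-\Phi_j)$, where, with $j_-=\min\{j-1,s\}$ and $j_+=\max\{j-1,s\}$,*

$$\Phi_j=L\,\frac{w_N}{Q_{j_+}}\,\frac{P_{j-1}}{P_{j_-}}-V\,\frac1{P_{j_-}}\,\frac{Q_{j-1}}{Q_{j_+}}.\tag{20}$$

*As a function of independent variables $(t,\tau,L,V)$, it satisfies $\partial\Phi_j/\partial L>0$, $\partial\Phi_j/\partial V<0$ and $\partial\Phi_j/\partial\tau_k\ge0$ for all $k$.*

*Proof* Multiply component $i$ of (6) by $w_k\alpha_i/(t-\alpha_i)$ and sum over $i$. We use

$$\sum_i\frac{\alpha_iy_{i,k}}{t-\alpha_i}=tR_k-1,\qquad\sum_i\frac{\alpha_ix_{i,k+1}}{t-\alpha_i}=m_{k+1}R_{k+1},\qquad w_kL_km_{k+1}=tw_{k+1}V_{k+1}.$$

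With $e_0=e_{N+1}=0$, the result is

$$e_k-e_{k+1}=w_k(H+V_k-V)\quad(k\le s),\qquad e_k-e_{k+1}=w_k(\tilde H+V_k-V)\quad(k>s).$$

Here $V_k-V$ equals $-V$ for $k=0$, equals $-L$ for $k=N$, and vanishes otherwise. Summation gives (18). Equating the two expressions for $e_{s+1}$ gives (19). Inserting (19) into (18) yields, in both sections,

$$We_j=VQ_{j-1}-Lw_NP_{j-1}+P_{j_-}Q_{j_+}A,$$

which is the claimed factorization.

Finally, $w_{k'}/w_k$ is non-decreasing in $\tau$ whenever $k'>k$. Hence the first two quotients in (20) are non-decreasing in $\tau$, and the last two are non-increasing. $\square$

**Theorem 5** *Fix $s$ and $r$. For $L>0$, the quantities $\tau_j$, $X_{q,j}$ and $Y_{q,j}$ with $q<n$ have positive derivatives with respect to $L$ at fixed $V$, and negative derivatives with respect to $V$ at fixed $L$. Every $d_i$ is non-increasing in $L$ and non-decreasing in $V$. The weak monotonicity statements extend to $L=0$.*

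*Proof* Let a dot denote the derivative in one of the directions $(\dot L,\dot V)=(1,0)$ or $(0,-1)$. Each ratio $L_{j-1}/V_j$ is one of

$$\frac{F+L-V}{V},\qquad\frac{F+L}{V},\qquad\frac LV,\qquad\frac{L}{V-L},$$

and so has a positive derivative.

The function $R_j$ has exactly one zero $\eta_{k,j}$ in each interval $(\alpha_{k+1},\alpha_k)$, and $R_j'<0$ there. Thus $R_j(t)=\prod_k(t-\eta_{k,j})/\prod_i(t-\alpha_i)$. Taking residues and using $R_j(0)=-1/m_j$, we find

$$y_{i,j}=\frac{\prod_k(\alpha_i-\eta_{k,j})}{\prod_{i'\ne i}(\alpha_i-\alpha_{i'})},\qquad m_j=\frac{\prod_i\alpha_i}{\prod_k\eta_{k,j}}.\tag{21}$$

By Lemma 4, we have $A=\Phi_j$ and $A'-\partial_t\Phi_j<0$ at $t=\eta_{k,j}$. Implicit differentiation gives

$$(A'-\partial_t\Phi_j)\,\dot\eta_{k,j}=\frac{\partial\Phi_j}{\partial L}\dot L+\frac{\partial\Phi_j}{\partial V}\dot V+\sum_\nu\frac{\partial\Phi_j}{\partial\tau_\nu}\dot\tau_\nu .$$

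If $\dot\tau\ge0$, the right-hand side is positive. Then all $\dot\eta_{k,j}$ are negative, and (21) gives $\dot m_j>0$. By (7), we have shown that

$$\dot\tau\ge0\quad\Longrightarrow\quad\dot\eta<0\ \text{ and }\ \dot\tau>0,\tag{22}$$

where all inequalities are componentwise.

Now keep $(L,V)$ fixed and use the feeds (17). By the proof of Theorem 2, the Jacobian of $\Xi$ is nonsingular for all $\lambda\in[0,1]$. Hence $\tau$ and $\dot\tau$ are continuous in $\lambda\in(0,1]$. As $\lambda\to0$, the vector $\tau$ stays in a compact set by (7), and (8) gives $m_j\to\alpha_1$. For $\lambda=0$, the inverse of $\Xi$ is $\tau_j=\alpha_1L_{j-1}/V_j$, whose derivative is positive. Therefore $\dot\tau>0$ for small $\lambda$. The set of $\lambda\in(0,1]$ with $\dot\tau>0$ is open, and it is closed by (22). So it contains $\lambda=1$, and $\dot\eta<0$ holds for the given feed.

It remains to pass to aggregated mole fractions. We omit the tray index. From (21) and $x_i=my_i/\alpha_i$ we get

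$$\frac{\partial y_i}{\partial\eta_k}=-\frac{y_i}{\alpha_i-\eta_k},\qquad\frac{\partial x_i}{\partial\eta_k}=-\frac{\alpha_ix_i}{\eta_k(\alpha_i-\eta_k)}.$$

Both vectors sum to zero, since $R(\eta_k)=0$. Their entries are negative for $i\le k$ and positive for $i>k$. Hence all their partial sums up to $q<n$ are negative, and $\dot X_q,\dot Y_q>0$ follows.

Finally, $d_i=f_i(P_s/W)(\alpha_i)$ is non-increasing in $\tau$. The case $L=0$ follows by continuity. $\square$

For fixed tray numbers, Theorem 5 gives exact versions of the bounds that are propagated by interval arithmetic in [8].

**Corollary 6** *Fix $s$ and $r$. On a box $[L^{\rm lo},L^{\rm up}]\times[V^{\rm lo},V^{\rm up}]$ of operating points, all aggregated mole fractions attain their minimum at $(L^{\rm lo},V^{\rm up})$ and their maximum at $(L^{\rm up},V^{\rm lo})$.*

## 5 Reduction of the Design Problem

Throughout this section, $s$ and $r$ are fixed. Subsection 5.1 reduces the choice of the flows to a scalar equation. Subsection 5.2 shows how the function in this equation can be evaluated by convex optimization.

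### 5.1 The Least Feasible Operating Point

If both purity constraints are active, the distillate flow equals

$$D^*=F\,\frac{X_\sigma^{\rm in}-\chi_0}{\pi^{\rm dist}-\chi_0},$$

which lies in $(0,F)$ by (A2). More generally, (2) implies

$$D\,(X_\sigma^{\rm dist}-\pi^{\rm dist})+B\,(X_\sigma^{\rm bot}-\chi_0)=(\pi^{\rm dist}-\chi_0)(D^*-D).\tag{23}$$

We consider the path of operating points

$$\gamma(V)=\big(\max\{0,V-D^*\},\,V\big),\qquad V>0,$$

on which $D=\min\{V,D^*\}$. Let $\chi(V)$ be the value of $X_\sigma^{\rm bot}$ at $\gamma(V)$.

**Theorem 7** *Assume (A1) and (A2). The function $\chi$ is continuous and strictly decreasing. Let $V^*$ be the solution of*

$$\chi(V)=\chi_0,\tag{24}$$

*and put $V^*=\infty$ if there is none. Then $\gamma(V)$ satisfies (4) if and only if $V\ge V^*$. If any operating point $(L,V)$ satisfies (4), then $V^*<\infty$ and $\gamma(V^*)\le(L,V)$ componentwise.*

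*In particular, (5) is feasible for the given $s$ and $r$ if and only if $V^*\le V^{\rm up}$. In that case, $\gamma(V^*)$ is optimal for these tray numbers and every cost satisfying (A3).*

*Proof* For $L>0$, Theorems 2 and 5 give

$$\frac{\partial X_\sigma^{\rm bot}}{\partial V}\Big|_L=\frac{\partial X_\sigma^{\rm bot}}{\partial V}\Big|_D-\frac{\partial X_\sigma^{\rm bot}}{\partial L}\Big|_V\le\frac{\partial X_\sigma^{\rm bot}}{\partial V}\Big|_D\le-\frac\beta F.\tag{25}$$

Suppose that $V$ is bounded and that $D$ and $B$ are bounded away from zero. By (7), all $\tau_j$ are then bounded, and $\tau_1,\dots,\tau_{s+1}$ are bounded away from zero. Since $b_i\ge f_i(w_{s+1}/W)(\alpha_i)$, the number $\beta$ is bounded away from zero, uniformly as $L\to0$. Integrating (25) and using continuity shows that $\chi$ is strictly decreasing on both pieces of the path.

Put $V^{\min}=F(X_\sigma^{\rm in}-\chi_0)/2$. For $V\le V^{\min}$, we have $B\chi(V)\ge FX_\sigma^{\rm in}-V>B\chi_0$. Hence $V^*>V^{\min}$, and $\chi(V)\le\chi_0$ is equivalent to $V\ge V^*$. On the path we have $D\le D^*$, so by (23) the bottom constraint implies the distillate constraint.

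Now let $(L,V)$ satisfy (4). If $D\ge D^*$, lower $V$ to $L+D^*$ while keeping $L$ fixed. By Theorem 5, the distillate constraint remains satisfied, and (23) gives the bottom constraint. If $D<D^*$, lower $L$ to $\max\{0,V-D^*\}$ while keeping $V$ fixed. By Theorem 5, the bottom constraint remains satisfied.

In both cases we reach a point $\gamma(V')\le(L,V)$ with $\chi(V')\le\chi_0$. Thus $V^*\le V'$ and $\gamma(V^*)\le\gamma(V')\le(L,V)$. $\square$

For example, the reference instance of [8] has $D^*=0.5$ and 276 admissible pairs $(s,r)$. Theorem 7 replaces this MINLP by 276 monotonic scalar equations, none of which involves the cost function.

### 5.2 Convex Formulation of the Steady State

Fix $V>0$. For $0<D<\min\{V,F\}$, we introduce

$$z^*=\tau_1\cdots\tau_{s+1}\,y_{s+1},\qquad\kappa=\frac LV\prod_{j=1}^N\tau_j=\frac BD\Big(\frac{V+B}{V}\Big)^s\Big(\frac LV\Big)^{r+1}\prod_{j=1}^Nm_j.\tag{26}$$

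By Theorem 5, $\kappa$ is strictly decreasing in $D$. By the last expression in (26), it takes every value in $(0,\infty)$. We may therefore use $\kappa$ in place of $D$ as a parameter.

For $z\in\mathbb R^n$ and $t>0$, define

$$E_z(t)=\sum_i\frac{z_i}{t-\alpha_i},\qquad T(t)=\begin{cases}t^s,&A(t)>0,\\-\kappa t^{-r-1},&A(t)<0,\end{cases}\qquad\Gamma_z=\frac{E_z-T}{A}.$$

The finitely many zeros and poles of $A$ are ignored in integrals. For a measurable set $\mathcal T\subseteq(0,\infty)$, let

$$J(z)=\int_{\mathcal T}\max\{\Gamma_z(t),0\}\,dt-\frac1V\sum_iz_i.\tag{27}$$

The function $J$ takes values in $(-\infty,\infty]$. It is convex, because $\Gamma_z$ is affine in $z$. Apart from $\mathcal T$, it involves only $\alpha$, $f$, $s$, $r$, $V$ and $\kappa$.

Between consecutive poles, $H$ is increasing and $\tilde H$ is decreasing. We have $H(\infty)=\tilde H(\infty)=V$ and $\tilde H(0)=L>0$. With $\alpha_0=\infty$ and $\alpha_{n+1}=0$, the zeros $\varphi_i$ of $H$ and $\psi_i$ of $\tilde H$ therefore satisfy

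$$\alpha_{i+1}<\psi_i<\alpha_i<\varphi_i<\alpha_{i-1},\qquad i=1,\dots,n.$$

On $(0,\infty)$, $H$ is negative exactly on the intervals $(\alpha_i,\varphi_i)$, and $\tilde H$ exactly on the intervals $(\psi_i,\alpha_i)$. Let $\Omega=\bigcup_i[\psi_i,\varphi_i]$.

**Theorem 8** *Assume (A1) and let $V,\kappa>0$. Let $\mathcal T=(0,\infty)$, or more generally let $\mathcal T$ contain a neighborhood of $\Omega$. Then $z^*$ is the unique minimizer of $J$ on $\mathbb R^n$. The number $\psi_i$ is the unique zero of $E_{z^*}(t)+\kappa t^{-r-1}$ in $(\alpha_{i+1},\alpha_i)$, and*

$$d_i=\frac{V}{\alpha_i}\,\frac{\prod_k(\alpha_i-\psi_k)}{\prod_{k\ne i}(\alpha_i-\alpha_k)}.\tag{28}$$

*Proof* We have $E_{z^*}=t^se_{s+1}/V$. Hence (18) reads

$$E_{z^*}-t^s=-\frac{t^sP_s}{V}H,\qquad E_{z^*}+\kappa t^{-r-1}=\frac{t^sQ_s}{V}\tilde H.\tag{29}$$

This proves the statement on $\psi_i$. Formula (28) follows by taking residues in the second of the factorizations

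$$H=V\prod_i\frac{t-\varphi_i}{t-\alpha_i},\qquad\tilde H=V\prod_i\frac{t-\psi_i}{t-\alpha_i}.\tag{30}$$

By (19),

$$H\le0\ \Longrightarrow\ A\ge V/W,\qquad\tilde H\le0\ \Longrightarrow\ A\le-V/W.\tag{31}$$

Thus the intervals $[\psi_i,\varphi_i]$ are disjoint and contain no zero of $A$. Together with (29), this also shows that $\Gamma_{z^*}\ge0$ on $\Omega$ and $\Gamma_{z^*}\le0$ outside $\Omega$.

We claim that

$$\int_\Omega\frac{E_z}{A}\,dt=\frac1V\sum_iz_i\qquad\text{for all }z\in\mathbb R^n.\tag{32}$$

The function $A$ has $n-1$ simple zeros $\theta_k\in(\alpha_{k+1},\alpha_k)$. So $E_z/A$ is the constant $\sum_iz_i/\sum_i\alpha_if_i$ plus a linear combination of the functions $1/(t-\theta_k)$. By (19), $H(\theta_k)=\tilde H(\theta_k)>0$, and (30) gives

$$\int_\Omega\frac{dt}{t-\theta_k}=\log\prod_i\frac{\varphi_i-\theta_k}{\psi_i-\theta_k}=\log\frac{H(\theta_k)}{\tilde H(\theta_k)}=0.$$

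Comparing the coefficients of $1/t$ at infinity in $\tilde H-H=A$ shows that $\Omega$ has length $\sum_i(\varphi_i-\psi_i)=\sum_i\alpha_if_i/V$. This proves (32).

On $\Omega$, write $\max\{\Gamma_z,0\}=\Gamma_z+\max\{-\Gamma_z,0\}$. By (32), the difference $\int_\Omega\Gamma_z\,dt-\sum_iz_i/V$ does not depend on $z$. Using the signs of $\Gamma_{z^*}$, we obtain

$$J(z)-J(z^*)=\int_{\mathcal T\setminus\Omega}\max\{\Gamma_z,0\}\,dt+\int_\Omega\max\{-\Gamma_z,0\}\,dt\ \ge0.\tag{33}$$

If equality holds, then by continuity $\Gamma_z$ vanishes at the boundary points $\varphi_1,\dots,\varphi_n$ of $\Omega$. The same is true for $\Gamma_{z^*}$. So $E_{z-z^*}$ has $n$ zeros, while its numerator has degree at most $n-1$. Hence $z=z^*$. $\square$

## 6 Computational Complexity

We work in the bit model with rational data. The *input size* is $u$ plus the binary encoding length of the data. It is at least $n$, and counting $u$ in unary reflects that the MINLP has variables for every tray.

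Theorem 8 allows us to compute steady states by bisection on $\kappa$, with one convex minimization per step. The required estimates are given in Appendix A.

**Lemma 9** *Assume (A1). Given $s,r\le u$, a rational operating point and $\delta\in(0,1)$, the vector $d$ can be computed with $\ell_1$-error at most $\delta$. The time is polynomial in the input size, the encoding length of the operating point and $\log(1/\delta)$.*

We add a computational assumption on the cost.

- **(A4)** At operating points with $V\le V^{\rm up}+1$, the cost can be evaluated to any given number of binary digits in polynomial time. On this set it has a known Lipschitz constant whose logarithm is polynomial in the input size.

The cost function of [8] satisfies (A4), since $\zeta\ge0.0221F$.

**Theorem 10** *Assume (A1)–(A4) and let $\varepsilon\in(0,1)$. There is a deterministic algorithm, with running time polynomial in the input size and $\log(1/\varepsilon)$, that either correctly reports that (5) is infeasible, or returns admissible tray numbers and a rational operating point such that*

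1. *the steady state satisfies the purity constraints (4) exactly,*
2. *$V\le V^{\rm up}+\varepsilon$, and*
3. *the cost exceeds the cost of any feasible solution of (5) by at most $\varepsilon$.*

*Proof* If $V^{\rm up}\le V^{\min}$, the problem is infeasible by the proof of Theorem 7. Otherwise, choose $\delta\le\varepsilon$ such that changing $L$ and $V$ by at most $\delta$ changes the cost by at most $\varepsilon/2$. By (A4), $\log(1/\delta)$ can be taken polynomial. We treat each of the at most $u^2$ pairs $(s,r)$ as follows.

On $[V^{\min},V^{\rm up}+1]$, the path $\gamma$ satisfies $D\ge\min\{V^{\min},D^*\}$ and $B\ge F-D^*$. All bounds used after (25) are therefore of the form $2^{\pm\rm poly}$. We obtain an explicit number $c\ge2^{-\rm poly}$ with

$$\chi(V)-\chi(V')\ge c\,(V'-V)\qquad\text{for }V^{\min}\le V\le V'\le V^{\rm up}+1.\tag{34}$$

To *test* a value $V$ in this interval, compute $\chi(V)$ with error at most $c\delta/4$ by Lemma 9. Accept if the result is at most $\chi_0-c\delta/4$. Acceptance implies $V\ge V^*$. Rejection implies $\chi(V)>\chi_0-c\delta/2$, and hence $V<V^*+\delta/2$ by (34).

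If $V^{\rm up}+\delta$ is rejected, then $V^*>V^{\rm up}$, and we discard the pair. Otherwise we bisect $[V^{\min},V^{\rm up}+\delta]$. An accepted midpoint becomes the upper end point, and a rejected one becomes the lower end point. Once the length is at most $\delta/2$, the upper end point $\hat V$ satisfies

$$V^*\le\hat V\le\min\{V^*,V^{\rm up}\}+\delta.$$

By Theorem 7, $\gamma(\hat V)$ satisfies (4). Its cost exceeds that of any feasible solution with the same $(s,r)$ by at most $\varepsilon/2$.

If all pairs are discarded, (5) is infeasible. Otherwise, evaluate the costs of the points $\gamma(\hat V)$ with error at most $\varepsilon/4$, and return one with the smallest computed value. It has properties 1–3. The number of tests and the encoding lengths of their arguments are polynomial. $\square$

## 7 Conclusion

The aggregated mole fractions introduced in [8] are monotonic in the molar flows as well as along the column. For purity constraints of the form (4) and costs that are non-decreasing in reflux and vapor flow, this determines the optimal flows by a single scalar equation. Together with the convex formulation of the steady state, it yields a polynomial-time algorithm for the ideal multi-component design problem.

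The result is a complexity bound. We have not optimized its exponent or implemented the algorithm. The proofs use constant relative volatilities and a single feed. Some restriction on the thermodynamics is necessary for Theorem 2, since azeotropic columns can have several steady states [3]. Whether a comparable algorithm exists for networks of finite ideal columns is not settled here.

## A Proof of Lemma 9

We use two standard results. First, the real roots of a rational univariate polynomial can be isolated and approximated in time polynomial in its degree, its encoding length and the number of digits requested [2, Chapter 10]. Second, we use the following consequence of [5, Theorem 4.3.13]. Let a convex function on $\mathbb R^n$ be given by an oracle that evaluates it to any prescribed accuracy, and let it have a minimizer in the ball of known radius $M\ge1$ around the origin. Then a point of norm at most $3M$ whose value is within $\delta'$ of the minimum can be computed in oracle time polynomial in $n$, $\log M$ and $\log(1/\delta')$.

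By Theorem 5, all $d_i$ are non-decreasing in $D$ at fixed $V$. Therefore

$$\|d(V,D)-d(V,D')\|_1=|D-D'|.\tag{35}$$

In particular, we may assume $L>0$ after decreasing $D$ slightly. Denote the target distillate flow by $\bar D$.

A positive quantity is called *moderate* if it lies between $2^{-\rm poly}$ and $2^{\rm poly}$, with a fixed polynomial in the input size and the encoding length of the operating point. Sums, products and quotients of polynomially many moderate quantities are moderate.

*A priori bounds.* By (26), the value of $\kappa$ belonging to $\bar D$ lies in a computable interval $I$ with moderate end points. Conversely, let $\kappa\in I$. Then $BL^{r+1}/D$ is moderate by (26). If $D\le\min\{V,F\}/2$, then $B$ and $L$ are moderate, and hence so is $D$. Otherwise $D$ is moderate, and then so are $B$ and $L$, because $B\le F$ and $L\le V$. By (7), (8) and (26), all $\tau_j$, $b_i$, $d_i$ and $z_i^*$ are moderate, uniformly on $I$.

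Within a sufficiently small moderate distance of $\alpha_i$, the term with pole $\alpha_i$ dominates all other terms of $A$, $H$ and $\tilde H$. Thus the zeros $\theta_k$, $\varphi_k$ and $\psi_k$ keep a moderate distance from all $\alpha_i$. Direct substitution into $H$ and $\tilde H$ gives

$$\alpha_nL/V\le\psi_n,\qquad\varphi_1\le\alpha_1(V+B)/V.$$

So $W$ is moderate on $\Omega$, and (31) gives a moderate lower bound for $|A|$ on $\Omega$. Inside the small neighborhoods of its poles, $|A|$ is large. Outside them, $|A'|\le2^{\rm poly}$. Hence we can choose a moderate integer $M$ such that, for all $\kappa\in I$, we have $\|z^*\|\le M$, and

$$\mathcal T=\{t\in[1/M,M]:\ |A(t)|\ge1/M\}$$

contains the $1/M$-neighborhood of $\Omega$. Here the poles of $A$ are included in $\mathcal T$. We use this set in (27).

*Evaluation of $J$.* On $\mathcal T$, the functions $1/((t-\alpha_i)A)$, $t^s/A$ and $t^{-r-1}/A$ are bounded by $2^{\rm poly}$ in absolute value. Thus $J$ is finite, and it is Lipschitz continuous in $(z,\kappa)$ with a moderate constant.

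For rational $z$ and $\kappa$, the integral in (27) splits into polynomially many intervals on which $A$ and $\Gamma_z$ have constant sign. Their end points are roots of explicit rational polynomials of polynomial degree and encoding length. On each interval, $\Gamma_z$ is a rational function. Its finite poles lie among $0$ and the simple zeros $\theta_k$ of $A$, and these points have moderate distance from each other and from $\mathcal T$. Partial fractions give an antiderivative consisting of powers and logarithms. Hence $J$ can be evaluated to any given number of digits in polynomial time.

*Quadratic growth.* Choose a moderate $\varrho\le1/M$ such that each interval $[\varphi_i-\varrho,\varphi_i+\varrho]$ has distance at least $\varrho$ from all $\alpha_k$. This interval lies in $\mathcal T$, so $A>0$ on it. By (31), its left half lies in $\Omega$ and its open right half outside $\Omega$.

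There is a moderate $M_1$ such that, for $\|z\|\le3M$, the function $\Gamma_z$ is $M_1$-Lipschitz on these intervals and $|\Gamma_z(\varphi_i)|\le M_1\varrho$. Restrict (33) to the right half if $\Gamma_z(\varphi_i)>0$, and to the left half otherwise. This gives

$$J(z)-J(z^*)\ge\frac{\Gamma_z(\varphi_i)^2}{2M_1}=\frac{E_{z-z^*}(\varphi_i)^2}{2M_1A(\varphi_i)^2},\qquad i=1,\dots,n.$$

The linear map $z\mapsto(E_z(\varphi_i))_i$ has the Cauchy matrix $(1/(\varphi_i-\alpha_k))_{i,k}$. Its entries have moderate absolute value, and so does its determinant

$$\pm\frac{\prod_{i<k}(\varphi_i-\varphi_k)(\alpha_i-\alpha_k)}{\prod_{i,k}(\varphi_i-\alpha_k)}.$$

By Cramer's rule, its inverse has norm at most $2^{\rm poly}$. We conclude that, with a moderate $M_2$,

$$J(z)-J(z^*)\ge\|z-z^*\|^2/M_2\qquad\text{for }\|z\|\le3M.\tag{36}$$

By the result quoted from [5], $z^*(\kappa)$ can therefore be computed to any given number of digits in polynomial time. Combining (36) with the Lipschitz continuity of $J$ in $\kappa$ also yields

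$$\|z^*(\kappa)-z^*(\kappa')\|\le2^{\rm poly}|\kappa-\kappa'|^{1/2},\qquad\kappa,\kappa'\in I.\tag{37}$$

*Bisection on $\kappa$.* For positive $z$ and $\kappa\in I$, the function $E_z(t)+\kappa t^{-r-1}$ has exactly one zero in each interval $(\alpha_{i+1},\alpha_i)$, and its derivative there is at most $-\kappa\alpha_1^{-r-2}$. If the entries of $z$ are moderate, these zeros keep a moderate distance from $0$ and from all $\alpha_i$. They are then Lipschitz functions of $(z,\kappa)$ with a moderate constant, and so is the right-hand side of (28). Thus $d(\kappa)$ can be computed to any given number of digits in polynomial time. Moreover, $D(\kappa)=\sum_id_i(\kappa)$ satisfies an estimate of the form (37).

Now bisect $I$. At the midpoint $\kappa$, compute a vector $\hat d$ with $\|\hat d-d(\kappa)\|_1\le\delta/4$. If $|\sum_i\hat d_i-\bar D|\le\delta/2$, return $\hat d$. By (35), its error is at most $\delta$. Otherwise the sign of $D(\kappa)-\bar D$ is known, and monotonicity of $D(\kappa)$ identifies the half that contains the target. The stopping condition holds as soon as $|D(\kappa)-\bar D|\le\delta/4$. By (37), this happens after polynomially many steps. $\square$
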